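# Safety-Critical Control Without Localization: Arbitrary Static Obstacles in the Plane and an Exact Criterion in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a mobile robot can keep a prescribed distance from unknown static obstacles forever, using only finite-range scans and drifting odometry. The robot is any controllable and observable linear system with translational symmetry, and all errors are bounded in the worst-case sense. In the plane, no geometric assumption is needed. For small errors and command speeds, one explicit controller is safe for every closed obstacle set, and it passes the velocity command unchanged outside a prescribed margin. The command speed may be arbitrarily large if the robot is minimum phase and has a full-row-rank decoupling matrix. In three dimensions this is impossible, however small the errors are. Every deterministic speed-limited controller can be made unsafe within a time polynomial in the reciprocals of the error bounds. We also identify the obstruction exactly. Consider a class of three-dimensional environments that is invariant under rigid motions. A speed-limited controller that is robustly safe on a neighborhood of this class exists if and only if, for some half-width within the safety margin, the class does not approximate the slab between two parallel planes.

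## I. Introduction

Robots in mines, buildings and forests often have to avoid obstacles without a map and without a position fix. A common solution places a safety filter between the velocity command and the velocity loop, and feeds it with range measurements taken relative to the robot.

The difficulty is that such a robot cannot simply stop. Wind, current or slip displaces it, and odometry misses part of the displacement. Near one wall the scan reveals the relevant motion, and the robot can move away. Between two almost parallel walls there is no direction away from both. If the gap narrows slowly enough, its slope is hidden by the range error, and the robot can drift toward the narrow end.

Control barrier functions [2] and sensor-based reactive laws [3] provide the standard safety filters. The work closest to ours is that of Wu, Liu, Ding, Li, Chai and Jiang [1]. They prove robust safety for linear robots with unmeasured internal states and a safety layer driven by finite-range scans. Their obstacles are convex and well separated, so the situation above cannot arise. Their robots are minimum phase and have a full-row-rank decoupling matrix, and their observer uses a position signal with bounded error.

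Other results address part of the difficulty. Reference [4] treats nonconvex, closely spaced planar obstacles for an undisturbed single integrator. Reference [5] verifies braking-based safety under bounded location errors. Reference [6] keeps a map correct under unbounded odometry drift by shrinking its certified free region, which leaves open whether a disturbed robot can stay in that region. Reference [7] tests a scan-based filter experimentally under odometry failures. It is also well known that corridors and planes make scan-based localization degenerate [8]. We know of no earlier result that says which of these degeneracies make safety itself impossible.

This paper answers that question for static obstacles and worst-case errors. It makes three contributions.

- *Arbitrary obstacles in the plane.* One controller is safe for every closed obstacle set, under explicit bounds on the errors and the command speed (Theorem 1). Its margin is proportional to the total error, and it needs no minimum-phase or decoupling condition.
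- *An exact criterion in space.* For speed-limited controllers and classes invariant under rigid motions, slabs are the only obstruction to robust safety near the class (Theorems 2–4). Tunnels defeat localization but do not defeat safety. With drifting odometry, neither the convexity nor the separation assumed in [1] can be dropped in space.
- *Failure in polynomial time.* For each deterministic speed-limited controller there is a three-dimensional environment in which range errors of size $\varepsilon$ and a fixed small drift cause a violation by time $O(\varepsilon^{-2})$ (Theorem 5).

The two-layer architecture, the space decomposition and the observer are taken from [1]. Our holding law is related to the boundary following of [9]. A different contrast between two and three dimensions is known for automata that search mazes [10].

*Notations:* We write $|\cdot|$ for the Euclidean and induced norms, $[p,p']$ for a segment, $[Y;Z]$ for a stacked vector, and $M^\dagger=M^T(MM^T)^{-1}$. The last coordinate of a point is called vertical.

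## II. Problem Formulation

Fix $n\in\{2,3\}$ and constants $0<D<D_s<D_B$. They are the safety distance, the enlarged safety distance and the sensing range.

*Obstacles:* An *environment* is a nonempty closed set $\mathcal O\subset\mathbb R^n$, unknown to the robot. Its distance function $d=d_{\mathcal O}$ is 1-Lipschitz. A unit vector $l$ is a *nearest direction* at $p\notin\mathcal O$ if $p+d(p)l\in\mathcal O$. In that case $d(p+sl)=d(p)-s$ for $0\le s\le d(p)$.

*Mobile robot model:* The position $y\in\mathbb R^n$ is the output of

$$\dot x=Ax+Bu+\delta_x,\qquad y=Cx,\qquad x\in\mathbb R^{n_x}. \tag{1}$$

*Control system setup:* The range along a unit vector $l$ is

$$r(y,l)=\min\big(\{s\ge0:y+sl\in\mathcal O\}\cup\{D_B\}\big).$$

The robot receives a scan $r_m$ and an odometry signal $\bar y$ satisfying

$$|r_m(l,t)-r(y(t),l)|\le\varepsilon,\qquad \bar y(t)=y(t)-y(0)+\delta_y(t)+\int_0^t\delta_v(\tau)\,d\tau. \tag{2}$$

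The signals $\delta_x,\delta_y,\delta_v$ are measurable and bounded in norm by $\delta$. The velocity command $v_c$ is measurable, with $|v_c|\le\bar v$. As in [1], directions are expressed in a fixed frame.

Let the orthonormal columns of $N$ span $\ker C$. The admissible initial states satisfy $d(y(0))\ge D_s$ and $|N^Tx(0)|\le\delta$.

*Control objective:* For all admissible initial states and signals, we require:

- **(O1)** $d(y(t))\ge D$ for all $t\ge0$.
- **(O2)** The reference $v_*$ given to the velocity loop equals $v_c(t)$ whenever $d(y(t))\ge D_s$.

Our designs achieve both objectives. Our impossibility results concern (O1) alone, with $v_c=0$.

**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, $C$ has full row rank, and $AC^T=0$.

This is the plant assumption of [1], and it is in force throughout. Reference [1] also requires the following condition, which we use only to permit large command speeds.

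**(R)** The matrix $[sI-A,\,B;\,C,\,0]$ has rank $n_x+n$ whenever $\operatorname{Re}s\ge0$. The matrix whose $i$th row is the first nonzero row among $[C]_{i,:}B,\ [C]_{i,:}AB,\ldots$ has rank $n$.

A *controller* is any deterministic causal map from $(r_m,\bar y,v_c)$ to $u$, with unrestricted memory. It has *speed limit $V$* if the following holds: whenever the scan is generated by a continuous function of $(t,y,l)$, the loop with $\delta=0$, $v_c=0$ and $x(0)=0$ has a solution on $[0,\infty)$ with $|\dot y|\le V$. Every sampled safety layer that sends a bounded reference to a stable linear velocity loop is speed-limited.

A *class* $\mathcal C$ is a family of environments that is invariant under rigid motions.

**Definition 1.** For $n=3$, a number $a>0$ is a *slab half-width* of $\mathcal C$ if there are $\mathcal O_j\in\mathcal C$ such that $d_{\mathcal O_j}(p)\to a-|p_3|$ locally uniformly on $\{|p_3|\le a\}$.

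**Definition 2.** For $\theta>0$, the *neighborhood* $\mathcal C_\theta\supseteq\mathcal C$ consists of the environments $\mathcal O$ with the following property. For each $p$ with $d_{\mathcal O}(p)\ge D$, there is $\mathcal O'\in\mathcal C$ such that $|d_{\mathcal O}-d_{\mathcal O'}|\le\theta$ on every segment that starts at $p$, has length at most $1/\theta$, and lies in $\{d_{\mathcal O}\ge D\}$.

*Remark 1.* Safety on $\mathcal C_\theta$ means that the geometric model needs to be correct only locally and approximately. The necessity statement below requires such a tolerance. In the class of exact slabs, for example, horizontal drift is harmless.

## III. Safety-Critical Controller Design

The design reduces the robot to a drifting point and then steers that point with a sampled supervisor. The propositions of this section are proved in the Appendix.

### A. Velocity Regulation and Reduction to a Drifting Point

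Put $A_\eta=N^TAN$, $B_\eta=N^TB$, $C_\eta=CAN$ and $D_\eta=CB$. We drive the velocity loop of [1] with the odometry signal:

$$\dot z=(A_\eta-LC_\eta)(z+L\bar y)+(B_\eta-LD_\eta)u,\quad z(0)=0,\qquad u=K(z+L\bar y)+K_vv_*. \tag{3}$$

**Proposition 1.** There are gains $L,K,K_v$ for which the loop from $v_*$ to $\dot y$ is internally stable with identity static gain, and constants $\gamma,c>0$ with the following property. For every bounded measurable $v_*$, there is an absolutely continuous signal $q$ such that

$$|\dot q-v_*|\le c\delta\ \text{ a.e.},\qquad |y-q|\le\gamma\|v_*\|_\infty+c\delta. \tag{4}$$

Under (R), the gains can be chosen to make $\gamma$ arbitrarily small.

This is an approximate simulation of a single integrator, in the spirit of [11]. The point $q$ appears only in the analysis.

### B. Distance Estimates from a Scan

Set $\rho=\min\{D/3,(D_B-D_s)/2\}$ and $\lambda=\rho/3$. The supervisor has three parameters: a threshold $a\in(D,D_s)$, an error level $\mu>0$ and a constant $\kappa\ge1$. We require

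$$\varepsilon+2\gamma\bar v+c\delta\le\mu,\qquad 13\kappa^2c\delta\le\bar v, \tag{5}$$

$$400\kappa^4\mu\le\lambda,\qquad a+30\kappa^2\mu\le D_s. \tag{6}$$

The sampling period is $h=13\kappa^2\mu/\bar v$ and the maximal step is $S=26\kappa^2\mu$. On each period $[kh,(k+1)h)$, the supervisor either passes the command or makes a *move* $\Delta_k$ with $|\Delta_k|\le S$, by setting $v_*=\Delta_k/h$. Hence $|v_*|\le2\bar v$.

Write $q_k=q(kh)$. By (4) and (5), a move gives

$$q_{k+1}=q_k+\Delta_k+w_k,\qquad |w_k|\le\mu. \tag{7}$$

The scan is used only through the function

$$\hat d_k(p)=\inf_{|l|=1}|r_m(l,kh)\,l-p|.$$

**Proposition 2.** Under (5), $|\hat d_k(0)-\min\{d(q_k),D_B\}|\le\mu$. If $D\le d(y(kh))\le D_s$, then, despite occlusion,

$$|\hat d_k(p)-d(q_k+p)|\le\mu\qquad\text{for all }|p|\le\rho. \tag{8}$$

### C. A Holding Law That Does Not Accumulate Error

A *needle* at sample $k$ is a pair $(p,l)$ with $|p|\le\lambda$, $|l|=1$ and

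$$\hat d_k(p)-\hat d_k(p+2\lambda l)\ge2\lambda-2\mu.$$

If $D\le d(y(kh))\le D_s$ and $|p|\le\lambda$, then $d(q_k+p)\ge D-\mu-\lambda\ge2\lambda$. So by (8), every nearest direction at $q_k+p$ gives a needle.

A *frame* is a list of $n-1$ needles $(p_i,l_i)$ such that the matrix $\Lambda$ with rows $l_i^T$ has full row rank and

$$|\Lambda^\dagger\phi|\le\kappa\max_i|\phi_i|\qquad\text{for all }\phi.$$

In the plane, every needle is a frame with $\kappa=1$. In space, the columns of $\Lambda^\dagger$ have length $1/|l_1\times l_2|$. Two needles with $|l_1\times l_2|\ge2/\kappa$ therefore form a frame.

Suppose that a frame is found at some sample, which we renumber as $k=0$. Choose a unit vector $b\in\ker\Lambda$. Store the values of $\hat d_0$ on the set

$$\mathcal P=\{0\}\cup\{p_i,\ p_i+2\lambda l_i:1\le i\le n-1\},$$

and let $\bar d_i=\big(\hat d_0(p_i)+\hat d_0(p_i+2\lambda l_i)\big)/2$. The *holding law* is

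$$\Delta_k=-\Lambda^\dagger\phi_k+2\mu\sigma_kb,\qquad [\phi_k]_i=\bar d_i-\hat d_k(p_i+\lambda l_i), \tag{9}$$

where

$$\sigma_k=\begin{cases}+1&\text{if }|\hat d_k(p)-\hat d_0(p)|\le8\kappa\mu\text{ for all }p\in\mathcal P,\\-1&\text{otherwise.}\end{cases}$$

The first term of (9) corrects the $n-1$ coordinates that the needles reveal. Along the remaining direction, the robot advances while the scene matches the stored one and retreats when it does not. This motion is faster than the drift, so a retreat always leads back toward places that have already passed the test.

**Proposition 3.** Assume (6). Suppose that (8) holds for $0\le k\le\bar k$, and that (7) and (9) hold for $0\le k<\bar k$. Then, for all $0\le k\le\bar k$, the move (9) satisfies $|\Delta_k|\le S$, and

$$d(q_k)\ge\hat d_0(0)-24\kappa^2\mu.$$

The bound is independent of $\bar k$, although the position along $b$ may become arbitrarily uncertain.

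### D. Finding a Frame in Space

**Proposition 4.** Let $n=3$. Suppose that $a\in(D,D_s)$ is not a slab half-width of $\mathcal C$, and put $\beta=(a+D)/2$. Then there is $\theta\in(0,1]$ with the following property. Whenever $\mathcal O\in\mathcal C_\theta$ and $|d(p)-a|\le\theta$, there is a point $p'$ with $|p'-p|\le1/\theta$ such that $d>\beta$ on $[p,p']$ and at least one of the following holds:

- (i) $d(p')\ge a+\theta$;
- (ii) two points within $\lambda/2$ of $p'$ have nearest directions with $|l_1\times l_2|\ge\theta$.

Put $\omega=\min\{\theta,\lambda,\beta-D\}/8$, and fix a finite $\omega\theta$-dense subset of the unit sphere. The *search* treats these directions in turn. It makes moves of length $S$ in the current direction as long as their total length is below $1/\theta$ and $\hat d_k(0)\ge\beta-2\omega$. It then makes the same number of opposite moves. Its total duration has a bound $T_s$ that is independent of $\varepsilon$, $\delta$ and $\mathcal O$.

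### E. Closed-Loop Safety

At each sample, the supervisor uses the first applicable rule.

1. If $\hat d_k(0)\ge a$, set $v_*=v_c$ on this period and clear the memory.
2. If some $p$ with $|p|\le S$ has $\hat d_k(p)\ge a+3\mu$, move by such a $p$ closest to $hv_c(kh)$.
3. If a frame has been found since the memory was last cleared, including at this sample, apply (9) with the first such frame.
4. Make the next move of the search.

Ties are broken by any fixed rule. Moves are saturated at length $S$, and an undefined move is taken to be zero. These last two conventions make the controller speed-limited for arbitrary scans. They are never needed under the hypotheses below.

**Theorem 1.** Let $n=2$, and set

$$\kappa=1,\qquad \mu=\min\Big\{\frac{D_s-D}{100},\frac{\rho}{1200}\Big\},\qquad a=D+70\mu.$$

If $\bar v>0$ and (5) holds, then the controller achieves (O1) and (O2) in every environment.

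**Theorem 2.** Let $n=3$, and suppose that some $a\in(D,D_s)$ is not a slab half-width of the class $\mathcal C$. Then there is $\theta>0$ with the following property. For every sufficiently small $\bar v>0$, there are $\varepsilon,\delta>0$ and controller parameters for which (O1) and (O2) hold in every environment of $\mathcal C_\theta$. Under (R), any $\bar v>0$ is allowed.

In Theorem 1 also, (5) can be met by first making $\gamma\bar v$ small and then making $\varepsilon$ and $\delta$ small. Under (R), this is possible for every $\bar v>0$.

*Proof of Theorems 1 and 2.*

*1) Parameters.* For $n=2$, (6) holds by the choice of $\mu$ and $a$. For $n=3$, take $\theta$ from Proposition 4 and set $\kappa=2/\theta$. Choose $\mu$ so that (6) holds and $S\le\omega$. Next make $2\gamma\bar v\le\mu/2$. Finally, choose $\varepsilon$ and $\delta$ so that (5) holds and $c\delta T_s\le\mu$.

*2) Estimates common to both cases.* By (4) and (5), on period $k$ we have

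$$|y(t)-q_k|\le S+2\mu\le28\kappa^2\mu. \tag{10}$$

If rule 1 does not apply, then $d(q_k)<a+\mu$. Hence $d(y(t))<a+29\kappa^2\mu<D_s$ throughout the period, which proves (O2).

We prove (O1) by induction over the periods. The induction hypothesis and the last inequality make (8) available at every sample so far at which rule 1 does not apply. By (10), it remains to bound $d(q_k)$ from below.

If rule 1 applies, as it does at $t=0$, then $d(q_k)\ge a-\mu$. Call a maximal run of consecutive other samples an *episode*. In the period before an episode, $q$ travels at most $\bar vh+\mu\le14\kappa^2\mu$. So at the first sample of the episode,

$$a-15\kappa^2\mu\le d(q_k)<a+\mu. \tag{11}$$

If rule 2 is used, then (7) and (8) give $d(q_{k+1})\ge a+\mu$, and the episode ends. All earlier moves of an episode are therefore search moves followed by holding moves.

*3) The plane.* A frame exists at the first sample of an episode. There $\hat d_k(0)\ge a-16\mu$, by (11). Proposition 3 gives $d(q_k)\ge a-40\mu$ throughout the episode. By (10), $d(y(t))\ge a-68\mu>D$.

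*4) Safety during the search.* Let $n=3$, and let $p$ be the value of $q$ at the start of the episode. At each sample, call $p$ plus the sum of the search moves so far the *nominal point*. It is within $c\delta T_s\le\mu$ of $q_k$. Each nominal point is either $p$ or one step beyond a nominal point at which the reading was at least $\beta-2\omega$. Together with (11), this gives

$$d(q_k)\ge\beta-2\omega-3\mu-S\ge\beta-4\omega$$

at every sample reached by the search.

*5) The search does not run out of directions.* By (11), $|d(p)-a|\le\theta$. Take $p'$ from Proposition 4. Some listed direction is within $\omega\theta$ of the direction of $p'-p$ (any direction will do if $p'=p$). Its nominal points up to distance $|p'-p|$ lie within $\omega$ of $[p,p']$. The readings there are at least $\beta-\omega-2\mu\ge\beta-2\omega$, so the search does not turn back early.

Unless the search has already ended, it therefore reaches a sample with $|q_k-p'|\le\omega+S+\mu\le3\omega$. In case (i), $d(q_k)\ge a+\theta-3\omega\ge a+\mu$, so rule 1 applies. In case (ii), the two points lie within $\lambda$ of $q_k$, so either rule 1 applies or they supply a frame.

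If holding begins, it begins with $\hat d_k(0)\ge\beta-4\omega-\mu$. In all cases, Proposition 3 and (10) now give

$$d(y(t))\ge\beta-4\omega-53\kappa^2\mu\ge\beta-7\omega>D.\qquad\blacksquare$$

*Remark 2.* Convex obstacles at mutual distance at least $D_o>2D$, as in [1], have no slab half-width below $D_o/2$. Indeed, moving directly away from the nearest obstacle increases $d$ at unit rate up to that value. Theorem 2 also covers the following classes, which have no slab half-widths at all:

- arbitrary closed obstacle sets with diameter below a fixed bound;
- arbitrary free spaces with diameter below a fixed bound;
- nonoverlapping balls with radii in a fixed compact subset of $(0,\infty)$, however closely they are packed.

*Remark 3.* If the obstacles are convex and at least $2D_s$ apart, then by (11) a move of length at most $S$ away from the nearest one reaches clearance $a+4\mu$. Rule 2 then applies, so every episode lasts one period. In a tight passage an episode may last forever. We claim no progress toward a goal.

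## IV. Limits of Robust Safety in Three Dimensions

Fix any $V,\varepsilon,\delta>0$, let $v_c=0$, and put

$$\alpha=\min\Big\{\frac{\varepsilon D}{2D_B},\frac D6\Big\},\qquad \delta_0=\min\Big\{V,\ \delta,\ \frac{\delta}{|C^\dagger|}\Big\}.$$

Both constructions below make a static environment look like a slab whose walls are closing in.

### A. An Indistinguishability Lemma

Let $s$ be continuous with $s(0)=D_s$, and take a controller with speed limit $V$. Start the undisturbed robot at $x(0)=0$, and feed it exact scans of the slab $\{|p_n|<s(t)\}$. To make these scans continuous everywhere, replace the signed gap to either wall by $D/2$ whenever it is smaller than $D/2$.

We call the result the *fictitious run*, with state $x^\circ$ and position $y^\circ=[U;Z^\circ]$. The path $y^\circ$ is $V$-Lipschitz, and it does not depend on the real environment.

**Lemma 1.** Let $g:[0,T]\to\mathbb R^n$ be $\delta_0$-Lipschitz with $g(0)=0$, and put $y=y^\circ+g$. Let $d_{\mathcal O}(0)\ge D_s$. Suppose that, whenever $s(t)-|Z^\circ(t)|\ge D-2\alpha$, all points $p$ with $|p-y(t)|\le D_B$ satisfy:

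- **(I1)** if $|p_n-g_n(t)|<s(t)-\alpha$, then $p\notin\mathcal O$;
- **(I2)** if $|p_n-g_n(t)|=s(t)+\alpha$, then $[y(t),p]$ meets $\mathcal O$.

Then some admissible closed-loop solution in $\mathcal O$ either violates (O1) by time $T$ or has position $y$ throughout $[0,T]$. The first alternative occurs if $s(T)\le D-2\alpha$.

*Proof.* Choose $\delta_x=C^\dagger\dot g$, $\delta_v=-\dot g$ and $\delta_y=0$. Since $AC^\dagger=0$, the state $x^\circ+C^\dagger g$ solves (1) with the fictitious input. Its odometry signal is $y^\circ$. The controller therefore repeats the fictitious run as long as the fictitious scans are admissible in $\mathcal O$.

Suppose that $s(t)-|Z^\circ(t)|\ge D-2\alpha$. Horizontal rays have range $D_B$ in both scans. For any other ray $l$, let $G\ge D-2\alpha$ be the gap to the fictitious wall that it approaches. The fictitious range is $\min\{D_B,G/|l_n|\}$. By (I1) and (I2), the true range lies between

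$$\min\{D_B,(G-\alpha)/|l_n|\}\quad\text{and}\quad\min\{D_B,(G+\alpha)/|l_n|\}.$$

If $(G-\alpha)/|l_n|\ge D_B$, the two ranges agree. Otherwise they differ by at most

$$\frac{\alpha}{|l_n|}\le\frac{\alpha D_B}{G-\alpha}\le\frac{2\alpha D_B}{D}\le\varepsilon.$$

So the fictitious scans are admissible until $s-|Z^\circ|$ first equals $D-2\alpha$. At that time, (I2) applied to the vertical ray toward the nearer wall gives $d(y)\le D-\alpha$. Such a time exists in $[0,T]$ if $s(T)\le D-2\alpha$. $\blacksquare$

*Remark 4.* For fixed $D$ and $D_B$, the margin in Theorem 1 has the optimal order in $\varepsilon$. To see this, let $n=2$ and $D_s-D<\alpha$. Take $s\equiv D_s$ and

$$\mathcal O=\{|p_2|\ge D_s\}\cup\{|p_1|\ge D_s,\ |p_2|\ge D_s-\alpha\}.$$

Conditions (I1) and (I2) hold for both drifts $g(t)=[\pm\delta_0t;0]$. One of them gives $|y_1|\ge D_s$, and hence $d(y)<D$, at time $D_s/\delta_0$.

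### B. Necessity of the Slab Condition

**Theorem 3.** Let $n=3$ and $V,\varepsilon,\delta>0$. There is one environment in which every controller with speed limit $V$ violates (O1), for some admissible scans and constant $\delta_x,\delta_v$. It can be chosen in any of the following forms:

- (a) $\{[Y;Z]:|Z|\ge W(Y)\}$, where $0<W\le D_s$ and $W$ has an arbitrarily small Lipschitz constant;
- (b) a finite union of pairwise disjoint compact convex sets;
- (c) a single connected set.

*Proof.*

*1) A logarithmic funnel.* Let $M>1$ and $t_0\ge D_B/V$, to be fixed below. Define

$$s(t)=\max\Big\{D-2\alpha,\ D_s-\frac\alpha2\log_M\max\{1,t/t_0\}\Big\},\qquad W(Y)=s\Big(\frac{|Y|}{3V}\Big).$$

Put $k_0=2(D_s-D)/\alpha+4$ and $T=t_0M^{k_0}$, so that $s(T)=D-2\alpha$. Since $W=D_s$ on $|Y|\le3D_B$, the environment in (a) has $d(0)=D_s$.

*2) Choice of the drift.* The planar curve $t\mapsto-U(t)/t$ has speed at most $2V/t$. Its length on $[Mt_0,T]$ is therefore at most $2Vk_0\ln M$. Its $(4V/M)$-neighborhood has area at most

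$$\frac{16V^2k_0\ln M}{M}+\frac{16\pi V^2}{M^2}.$$

Fix $M$ so that this is less than $\pi\delta_0^2$. The choice is independent of $t_0$ and of the controller. Some $w\in\mathbb R^2$ with $|w|\le\delta_0$ then lies outside the neighborhood. Set $g(t)=[wt;0]$ and $X(t)=U(t)+wt$. Then

$$|X(t)|\le2Vt\ \text{ on }[0,T],\qquad |X(t)|\ge4Vt/M\ \text{ on }[Mt_0,T].$$

*3) Verification of (I1) and (I2).* It suffices to show that

$$s(t)\le W(Y)\le s(t)+\alpha/2\qquad\text{whenever }|Y-X(t)|\le D_B. \tag{12}$$

The lower bound follows from $|Y|\le3V\max\{t,t_0\}$. For $t\le Mt_0$, the upper bound follows from $s(t)\ge D_s-\alpha/2$. For $t\ge Mt_0$ we have $D_B\le Vt/M$, so $|Y|\ge3Vt/M$ and $W(Y)\le s(t/M)\le s(t)+\alpha/2$.

Lemma 1 now gives a violation. The Lipschitz constant of $W$ is at most $\alpha/(6Vt_0\ln M)$, which tends to zero as $t_0\to\infty$. This proves (a).

*4) The other forms.* For (c), add the set $\{|Y|\ge2VT+2D_B\}$, which is never within range.

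For (b), take $t_0$ so large that $W$ varies by at most $\alpha/4$ over any distance $3D_B$. Let $\{Y_i\}$ be a finite $D_B$-dense subset of the disc $|Y|\le2VT$. Choose pairwise distinct heights $Z_i\in[W(Y_i),W(Y_i)+\alpha/4]$. The obstacles are the horizontal discs of radius $2D_B$ centered at $[Y_i;\pm Z_i]$.

By (12), every disc within range at time $t$ has $s(t)-\alpha/4\le Z_i\le s(t)+\alpha$. This gives (I1). A pair of discs with $|Y_i-X(t)|\le D_B$ gives (I2). Every disc within range at $t=0$ has $Z_i\ge D_s$, so $d(0)\ge D_s$. $\blacksquare$

Form (b) satisfies the convexity assumption of [1] but not its separation assumption. Form (c) satisfies the separation assumption vacuously but is not convex. Form (a) yields the characterization.

**Theorem 4.** For a class $\mathcal C$ of environments in $\mathbb R^3$, the following are equivalent.

- (a) There are $\theta,\varepsilon,\delta>0$ and a speed-limited controller that achieves (O1), for $v_c=0$, in every environment of $\mathcal C_\theta$.
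- (b) Some $a\in(D,D_s)$ is not a slab half-width of $\mathcal C$.

*Proof.* Theorem 2 shows that (b) implies (a). Suppose that (b) fails. The set of slab half-widths is closed in $(0,\infty)$, by a diagonal argument, so it contains $[D,D_s]$.

Fix $\theta,\varepsilon,\delta,V>0$ and put $\theta'=\min\{\theta/2,D\}$. Take the environment of Theorem 3(a), with $W$ varying by at most $\theta'$ over any distance $1/\theta+D_s$. It suffices to show that this environment lies in $\mathcal C_\theta$.

Let $p=[Y;Z]$ satisfy $d(p)\ge D$, and set $a=W(Y)\in[D,D_s]$. Let $p'=[Y';Z']$ satisfy $|p'-p|\le1/\theta$ and $d(p')\ge D$. Then

$$d(p')\le W(Y')-|Z'|\le a+\theta'-|Z'|,$$

and in particular $|Z'|\le a$. A nearest obstacle point lies within $D_s$ of $p'$, so also $d(p')\ge a-\theta'-|Z'|$.

By Definition 1 and translation invariance, some $\mathcal O'\in\mathcal C$ has $d_{\mathcal O'}(p')$ within $\theta/2$ of $a-|Z'|$ for all such $p'$. This is the property required by Definition 2. $\blacksquare$

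### C. Failure in Polynomial Time

The horizon in Theorem 3 is at least exponential in $1/\varepsilon$, because the drift must keep the robot away from its earlier positions in one plane. A small vertical drift removes this requirement. When the horizontal path crosses itself after a long time, the crossing can be made an overpass, as in a multi-storey car park.

**Theorem 5.** Let $n=3$, $V,\varepsilon,\delta>0$ and $\nu=2V/\delta_0$. For every controller with speed limit $V$, there are an environment with bounded free space and admissible signals for which (O1) is violated by time

$$T\le C_0\,\frac{D_B}{V}\Big(1+\frac{D_s-D}{\alpha}\Big)\Big(\frac{D_B}{\alpha}+\nu\Big)\nu^3\ln\nu, \tag{13}$$

where $C_0$ is an absolute constant. With the other parameters fixed, $T=O(\varepsilon^{-2})$ as $\varepsilon\to0$.

We use the local lemma of Erdős and Lovász [13] in the following form. Consider finitely many events of probability at most $p_0$, each mutually independent of all but at most $k\ge1$ of the others. If $4p_0k\le1$, then with positive probability none of them occurs.

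*Proof.*

*1) Stages and slots.* Put $R=18D_B^2/\alpha+6\nu D_B$. Since $\nu\ge2$, there is an integer $m=O(\nu^3\ln\nu)$ such that

$$m>14\nu(1+2Q),\qquad\text{where }Q=10240\,\nu^2(1+\ln m). \tag{14}$$

Set

$$\tau=\frac{mR}{2V},\qquad n_s=\Big\lceil\frac{4(D_s-D)}{\alpha}\Big\rceil+8,\qquad T=n_s\tau,\qquad s(t)=D_s-\frac{\alpha t}{4\tau}.$$

Then (13) holds and $0<s(T)\le D-2\alpha$. Let $[U;Z^\circ]$ be the fictitious run for this $s$. For $0\le j<n_s$, call $[j\tau,(j+1)\tau]$ *stage* $j$, and divide it into $m$ equal *slots*.

*2) The horizontal drift.* On stage $j$, use a constant drift velocity $w_j$. Choose the $w_j$ independently and uniformly in the planar disc of radius $\delta_0/2$. Let $X$ be $U$ plus the accumulated drift. Then $X$ is $2V$-Lipschitz, so during a slot it stays within $R/2$ of its value at the midpoint of that slot.

Call two slots in adjacent stages *close* if the values of $X$ at their midpoints are within $2R$. Consider the $i$th slot before and the $i'$th slot after the boundary between stages $j$ and $j+1$. The difference of the two values of $X$ is a deterministic vector plus

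$$\frac{R}{2V}\Big(\big(i-\tfrac12\big)w_j+\big(i'-\tfrac12\big)w_{j+1}\Big).$$

Condition on the velocity with the smaller coefficient. The difference is then uniform in a disc of radius at least $R\max\{i,i'\}/(4\nu)$. The slots are therefore close with probability at most $64\nu^2/\max\{i,i'\}^2$.

We have $\sum_{i,i'\le m}\max\{i,i'\}^{-2}\le2(1+\ln m)$, and each stage has at most two boundaries with other stages. So the expected number of close pairs involving stage $j$ is at most $256\nu^2(1+\ln m)=Q/40$.

Let $\ell_j=|X((j+1)\tau)-X(j\tau)|$. Call stage $j$ *bad* if it is involved in more than $Q$ close pairs, or if $\ell_j<\delta_0\tau/14$. This has probability at most $1/40+1/49<1/20$. The event depends only on $w_{j-1},w_j,w_{j+1}$, so it is mutually independent of all but four of the other bad events. By the local lemma, we can fix the $w_j$ so that no stage is bad.

*3) One ramp in each stage.* Let $\chi_j(Y)$ be the component of $Y-X(j\tau)$ along $X((j+1)\tau)-X(j\tau)$. Call a time $t$ in stage $j$ a *contact time* if $|X(t)-X(t')|<3D_B$ for some $t'$ in an adjacent stage.

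Since $3D_B\le R$, each contact time lies in a slot that belongs to a close pair. The values of $\chi_j(X(t))$ at contact times are thus covered by at most $Q$ intervals of length $R$. Each of them meets $(\zeta,\zeta+R)$ only for $\zeta$ in a set of length $2R$. By (14),

$$\ell_j-R\ge\frac{mR}{14\nu}-R>2QR.$$

So there is $\zeta_j\in[0,\ell_j-R]$ such that $(\zeta_j,\zeta_j+R)$ meets none of these intervals. On stage $j$, define the *storey number*

$$\psi(t)=j+\min\Big\{1,\max\Big\{0,\frac{\chi_j(X(t))-\zeta_j}{R}\Big\}\Big\}.$$

It equals $j$ at the start of the stage and $j+1$ at the end. Hence it is $(2V/R)$-Lipschitz on $[0,T]$. It is an integer at every contact time.

Let $g=[X-U;\,3D_B\psi]$. Its vertical speed is at most $6D_BV/R\le\delta_0/2$, so $g$ is $\delta_0$-Lipschitz.

*4) Crossings are level or are overpasses.* We claim that if $|X(t)-X(t')|<3D_B$, then either

$$|g_3(t)-g_3(t')|\le\alpha/2\quad\text{and}\quad|s(t)-s(t')|\le\alpha/2, \tag{15}$$

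or

$$|g_3(t)-g_3(t')|\ge3D_B. \tag{16}$$

The bound on $s$ in (15) holds whenever the two stages are equal or adjacent. There are three cases.

- If the stages are equal, then $|g_3(t)-g_3(t')|\le9D_B^2/R\le\alpha/2$, so (15) holds.
- If they are adjacent, both times are contact times. Then $\psi(t)$ and $\psi(t')$ are integers, and (15) or (16) holds according as they are equal or not.
- Otherwise $|\psi(t)-\psi(t')|\ge1$, so (16) holds.

*5) The environment.* Let $\mathcal O$ be the complement of the union of the open cylinders

$$\Omega_t=\{[Y;Z]:|Y-X(t)|<2D_B,\ |Z-g_3(t)|<s(t)\},\qquad0\le t\le T.$$

The cylinder $\Omega_0$ gives $d(0)\ge D_s$, and $\Omega_t$ gives (I1).

For (I2), let $|Y-X(t)|\le D_B$ and $|Z-g_3(t)|=s(t)+\alpha$. Suppose that $[Y;Z]\in\Omega_{t'}$. Then $|X(t)-X(t')|<3D_B$. Under (15),

$$|Z-g_3(t')|\ge s(t)+\alpha/2\ge s(t').$$

Under (16),

$$|Z-g_3(t')|\ge3D_B-D_s-\alpha\ge s(t').$$

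Both contradict $[Y;Z]\in\Omega_{t'}$. Hence $[Y;Z]\in\mathcal O$, and Lemma 1 completes the proof. $\blacksquare$

## V. Conclusions

We have determined when finite-range scans and drifting odometry suffice for permanent safety among static obstacles, under small worst-case errors. In the plane they always do. In space, a speed-limited controller exists for a neighborhood of a class exactly when the class excludes a slab of some half-width within the margin. The distinction comes from the number of directions that a scan can leave undetermined. The holding law handles one such direction, while two allow the drift to prevent the robot from retracing its path.

We do not know whether the exponent 2 in Theorem 5 is optimal. The impossibility proofs use biased range errors and say nothing about independent zero-mean noise. Moving obstacles, which [1] treats under its separation assumption, are not covered here.

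## Appendix: Proofs of the Propositions

### A. Proof of Proposition 1

Let $\eta=N^Tx$. Since $A=ANN^T$,

$$\dot\eta=A_\eta\eta+B_\eta u+N^T\delta_x,\qquad\dot y=C_\eta\eta+D_\eta u+C\delta_x.$$

By [1, Proposition 1], Assumption 1 implies that $(A_\eta,B_\eta)$ is controllable and $(A_\eta,C_\eta)$ is observable. Choose $K$ and $L$ so that $A_\eta+B_\eta K$ and $A_\eta-LC_\eta$ are Hurwitz.

Controllability of $(A,B)$ gives $\operatorname{rank}[AN,B]=\operatorname{rank}[A,B]=n_x$. So $[A_\eta,B_\eta;C_\eta,D_\eta]=[N^T;C][AN,B]$ has full row rank. Choose $\Gamma_1,\Gamma_2$ with

$$A_\eta\Gamma_1+B_\eta\Gamma_2=0,\qquad C_\eta\Gamma_1+D_\eta\Gamma_2=I,$$

and set $K_v=\Gamma_2-K\Gamma_1$.

Put $\tilde\eta=\eta-z-L(\bar y-\delta_y)$. Then $u=K(\eta-\tilde\eta+L\delta_y)+K_vv_*$, and

$$\dot{\tilde\eta}=(A_\eta-LC_\eta)(\tilde\eta-L\delta_y)+(N^T-LC)\delta_x-L\delta_v.$$

Thus $\xi=[\eta;\tilde\eta]$ satisfies

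$$\dot\xi=A_c\xi+B_cv_*+O(\delta),\qquad\dot y=C_c\xi+D_cv_*+O(\delta),\qquad|\xi(0)|\le2\delta.$$

Here $A_c$ is Hurwitz, and each $O(\delta)$ term is a fixed linear function of $(\delta_x,\delta_y,\delta_v)$. The choice of $K_v$ makes the static gain $D_c-C_cA_c^{-1}B_c$ equal to $I$.

Hence $q=y-C_cA_c^{-1}\xi$ satisfies $\dot q=v_*+O(\delta)$. Variation of constants gives (4) for any positive $\gamma\ge\int_0^\infty|G(t)|\,dt$, where $G(t)=C_cA_c^{-1}e^{A_ct}B_c$.

Now assume (R), and fix any $\gamma>0$. By [1, Proposition 3], there are stabilizing gains with identity static gain and the following property. For zero initial states, no disturbances, and locally Lipschitz $v_*$ with $v_*(0)=0$,

$$|\dot y-v_*|\le h_\gamma*|\dot v_*|,$$

where $h_\gamma\ge0$ is continuous and has integral $\gamma$. In that setting $\dot y-v_*=G*\dot v_*$. Letting $v_*$ approach a step gives $|G|\le h_\gamma$, so $\int_0^\infty|G|\le\gamma$. $\blacksquare$

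### B. Proof of Proposition 2

Write $y=y(kh)$. By (4) and (5), $\varepsilon+|y-q_k|\le\mu$. It therefore suffices to prove exact equalities for an exact scan, with $y$ in place of $q_k$. The first is $\inf_lr(y,l)=\min\{d(y),D_B\}$, which is immediate.

Now let $D\le d(y)\le D_s$ and $|p|\le\rho$. Each point $y+r(y,l)l$ either lies in $\mathcal O$ or is at distance $D_B$ from $y$. In the second case its distance from $y+p$ is at least $D_B-\rho\ge D_s+\rho\ge d(y+p)$. Hence $\hat d_k(p)\ge d(y+p)$.

Conversely, let $o\in\mathcal O$ be nearest to $y+p$. The open ball of radius $d(y+p)\ge D-\rho>\rho$ about $y+p$ is free and contains $y$. So $[y,o]$ meets $\mathcal O$ only at $o$. Also $|o-y|\le D_s+2\rho\le D_B$. Thus $o$ appears in the scan, and $\hat d_k(p)\le d(y+p)$. $\blacksquare$

### C. Proof of Proposition 3

*1) Correction relative to an anchor.* Call $P$ an *$e$-anchor* if $|d(P+p)-\hat d_0(p)|\le e$ for all $p\in\mathcal P$. By (8), $q_0$ is a $\mu$-anchor, and every $q_k$ with $\sigma_k=+1$ is a $9\kappa\mu$-anchor.

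Let $P$ be an $e$-anchor, put $\zeta=q_k-P$, and suppose that $|\zeta|^2\le2\lambda\mu$. Then

$$|\lambda l_i\pm\zeta|\le\lambda\pm l_i^T\zeta+\frac{|\zeta|^2}{2\lambda}\le\lambda\pm l_i^T\zeta+\mu.$$

We compare the middle of a needle with its two ends, as is standard for distance functions [12]:

$$d(q_k+p_i+\lambda l_i)\ge d(P+p_i)-|\lambda l_i+\zeta|,$$

$$d(q_k+p_i+\lambda l_i)\le d(P+p_i+2\lambda l_i)+|\lambda l_i-\zeta|.$$

The definition of a needle gives $\hat d_0(p_i)-\lambda\ge\bar d_i-\mu$ and $\hat d_0(p_i+2\lambda l_i)+\lambda\le\bar d_i+\mu$. Combining these bounds with (8) yields

$$\big|[\phi_k]_i-l_i^T(q_k-P)\big|\le e+3\mu. \tag{17}$$

Let $\Pi=\Lambda^\dagger\Lambda$, the orthogonal projection onto $b^\perp$. By (7) and (9),

$$\Pi(q_{k+1}-P)=\Lambda^\dagger\big(\Lambda(q_k-P)-\phi_k\big)+\Pi w_k.$$

Therefore

$$|\Pi(q_{k+1}-P)|\le\kappa(e+3\mu)+\mu. \tag{18}$$

The right side is at most $5\kappa\mu$ for $e=\mu$, and at most $J:=13\kappa^2\mu$ for $e=9\kappa\mu$.

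*2) A chain of anchors.* Say that $q_k$ is in *cell* $j$ if

$$3\mu j\le b^T(q_k-q_0)<3\mu(j+1).$$

Each step changes $b^Tq_k$ by an amount of magnitude between $\mu$ and $3\mu$, with sign $\sigma_k$. So the cell index changes by at most one.

Put $P_0=q_0$. For $j\ge1$, let $P_j$ be the position from which cell $j$ is first entered. That step has sign $+1$, so $P_j$ is a $9\kappa\mu$-anchor and lies in cell $j-1$.

We prove by induction that each $q_k$ lies in a cell $j\ge0$ and satisfies

$$|\Pi(q_k-P_j)|\le J,\qquad\text{with }|\Pi(q_k-P_0)|\le5\kappa\mu\ \text{ if }j=0. \tag{19}$$

This holds for $k=0$. Assume it up to $k$, and let $q_k$ and $q_{k+1}$ lie in cells $j$ and $j'$.

If $j=0$, then $|q_k-q_0|^2\le(5\kappa\mu)^2+(3\mu)^2\le(6\kappa\mu)^2$. By (8), $|\hat d_k-\hat d_0|\le6\kappa\mu+2\mu\le8\kappa\mu$ on $\mathcal P$, so $\sigma_k=+1$. Hence $j'\ge0$ in every case.

Next we show that $|\Pi(P_{j'}-P_j)|\le J$. This is trivial if $j'=j$. If $j'=j+1$, apply (19) to $P_{j+1}$, which is a current or earlier position in cell $j$. If $j'=j-1$, apply (19) to $P_j$, which is an earlier position in cell $j-1$.

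It follows that $|\Pi(q_k-P_{j'})|\le2J$. The cell indices also give $|b^T(q_k-P_{j'})|\le9\mu$. By (6),

$$|q_k-P_{j'}|^2\le4J^2+81\mu^2\le757\kappa^4\mu^2\le2\lambda\mu.$$

So (18) applies with $P=P_{j'}$, and it proves (19) at $k+1$.

*3) The two bounds.* For $q_k$ in cell $j$, we have $|b^T(q_k-P_j)|\le6\mu$. With (19), this gives $|q_k-P_j|\le15\kappa^2\mu$. Since $0\in\mathcal P$,

$$d(q_k)\ge\hat d_0(0)-9\kappa\mu-15\kappa^2\mu\ge\hat d_0(0)-24\kappa^2\mu.$$

Finally, (17) applies with $P=P_j$, and gives $|\Lambda^\dagger\phi_k|\le J+\kappa(9\kappa\mu+3\mu)\le25\kappa^2\mu$. The two terms of (9) are orthogonal, so $|\Delta_k|\le26\kappa^2\mu=S$. $\blacksquare$

### D. Proof of Proposition 4

Suppose that the statement fails for every $\theta=1/j$. After a translation, there are counterexamples $\mathcal O_j\in\mathcal C_{1/j}$ with $p=0$. For large $j$, let $\mathcal O_j'\in\mathcal C$ be supplied by Definition 2 at the origin.

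By the Arzelà–Ascoli theorem, along a subsequence $d_{\mathcal O_j}\to f$ and $d_{\mathcal O_j'}\to f'$ locally uniformly, with $f(0)=a$. Taking limits of nearest points shows that $f$ and $f'$ are the distance functions of their zero sets.

Let $E=\{p':f>\beta\text{ on }[0,p']\}$. This set is open and star-shaped. For $p'\in E$ and large $j$, we have $|p'|\le j$ and $d_{\mathcal O_j}>\beta$ on $[0,p']$. Hence $f'=f$ on $E$, and both (i) and (ii) fail at $p'$ for large $j$. The failure of (i) gives $f\le a$ on $E$.

Where $f$ is positive and differentiable, its only nearest direction is $-\nabla f$, and the nearest directions for $\mathcal O_j$ converge to it. The failure of (ii) thus makes all gradients within $\lambda/2$ of any given point of $E$ parallel. Points of differentiability are dense by Rademacher's theorem, and $E$ is connected. So all gradients in $E$ are parallel to one line. After a rotation, they equal $\pm e_3$.

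It follows that $f$ is constant on horizontal segments in $E$. A horizontal ray from the origin has $f=a>\beta$ as long as it stays in $E$, so it never leaves $E$. Thus $f=f'=a$ on the plane $p_3=0$. By the Lipschitz property, $E$ contains the layer $|p_3|<a-\beta$, and the zero set of $f'$ misses the open slab $|p_3|<a$.

Let $p$ be a point of differentiability with $0<p_3<a-\beta$. Its nearest zero of $f'$ is $p\pm f(p)e_3$. Since $0<f(p)\le a$, the minus sign would give a point in the open slab. So $p+f(p)e_3$ is a zero of $f'$. Letting $p$ approach an arbitrary point of the plane $p_3=0$ shows that $f'$ vanishes on the plane $p_3=a$. In the same way, it vanishes on $p_3=-a$.

Hence $f'(p)=a-|p_3|$ whenever $|p_3|\le a$. This makes $a$ a slab half-width of $\mathcal C$, a contradiction. $\blacksquare$
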